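# Jointly Convex Quasi D-Functions on Hyperbolicity, Power, Exponential and p-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen built quasi D-functions on the second-order cone by summing a scalar kernel over two spectral values. We replace the spectral values by a positive measure, and require that integration against it preserve smoothness and convexity. Such measures are shown to exist on all proper hyperbolicity cones, on the p-order, power and exponential cones, on cones with a smooth positively curved base, and on all proper three-dimensional semialgebraic cones. They can be chosen finitely supported exactly on hyperbolicity cones. Whenever the measures exist, every Pan–Chen kernel that is smooth on $\mathbb R_{++}$ yields a quasi D-function, and the proximal-like algorithm keeps its convergence properties under the original assumptions. Moreover, the entropy-like distance is then jointly convex, and any $\nu$-normal barrier for the cone gives a $(2\nu+1)$-normal barrier for its epigraph. The matrix theorems of Lieb, Lindblad, and Fawzi and Saunderson thus extend to all these cones. Outside the hyperbolic case, the measures are given by integrals and series, and we make no claim about the cost of evaluating them.

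**Keywords** Quasi D-functions · Nonsymmetric cones · Hyperbolic polynomials · Relative entropy · Self-concordant barriers

## 1 Introduction

This paper concerns the convex conic program (CCP)

$$\min\ f(\zeta)\qquad\text{s.t.}\quad A\zeta+b\in K,$$

where $f$ is a closed proper convex function and $K\subset\mathbb R^n$ is a *proper cone*, that is, a closed, convex, pointed cone with nonempty interior.

For $K=\mathbb R^n_+$, the proximal method with D-functions [1, 2] removes the constraint by using a distance that keeps the iterates interior. Pan and Chen [3] carried this method over to the second-order cone. Given a scalar kernel $\phi$, they took $h_\phi(x)=\phi(x_1-\|x_2\|)+\phi(x_1+\|x_2\|)$ and defined the *quasi D-function*

$$H_\phi(x,y):=h_\phi(x)-h_\phi(y)-\langle\nabla h_\phi(y),x-y\rangle .\tag{1}$$

One spectral factorization thus lifts all scalar kernels at once. Jordan algebras play the same role on symmetric cones [4].

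For nonsymmetric cones, Miao, Lu and Chen [5] point to the lack of a common framework. Decompositions have been found for the p-order, power and exponential cones separately [5, 6], and convex spectral functions have been studied for hyperbolic polynomials [7] and in abstract systems [8].

Much more is known for matrices. The kernel $t\log t-t$ gives the quantum relative entropy, which is jointly convex by the theorems of Lieb [9] and Lindblad [10]; see [11] for Jordan-algebraic versions. Fawzi and Saunderson [12] proved that the natural barrier for its epigraph is self-concordant. These properties do not follow from a decomposition alone. On the p-order cone with $p\ne2$, for instance, the usual two spectral values give a distance that is not jointly convex (Remark 4.1).

Our purpose is to give a framework that covers these nonsymmetric cones and retains the matrix theorems. The idea is to allow a continuous spectrum.

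**Definition 1.1** Let $K$ be a proper cone and $e\in\operatorname{int}K$. A *trace calculus* on $K$ with unit $e$ is a family $(\mu_x)_{x\in\mathbb R^n}$ of finite, compactly supported, positive measures on $\mathbb R$ with the following properties, where $h_\phi(x):=\int\phi\,d\mu_x$.

- (T1) For $\alpha,\beta\in\mathbb R$, $\mu_{\alpha x+\beta e}$ is the image of $\mu_x$ under $\lambda\mapsto\alpha\lambda+\beta$.
- (T2) $h_\phi$ is smooth for every polynomial $\phi$.
- (T3) $h_\phi$ is convex for every convex $\phi:\mathbb R\to\mathbb R$.
- (T4) $\operatorname{supp}\mu_x\subset\mathbb R_+$ for $x\in K$, and $\mu_x(\{0\})>0$ for $x\in\operatorname{bd}K$.

We call $K$ *admissible* if it has a trace calculus for every choice of $e$.

The construction in [3] is the case $\mu_x=\delta_{x_1-\|x_2\|}+\delta_{x_1+\|x_2\|}$. We prove three things.

1. Proper hyperbolicity cones are admissible, and they are the only cones with a finitely supported calculus (Proposition 3.1). Cones whose duals satisfy a piecewise curvature condition are also admissible (Theorem 3.1). These include the p-order, power and exponential cones.
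2. For every trace calculus, the entropy-like distance is jointly convex, and the natural barrier for its epigraph is self-concordant (Theorems 4.1 and 4.2). No product or matrix representation is used.
3. For kernels as in [3] that are smooth on $\mathbb R_{++}$, the convergence theorem of [3] holds on every admissible cone (Proposition 5.1).

To our knowledge, the second result is new already for hyperbolicity cones. A hyperbolicity cone that is not a section of a semidefinite cone has recently been reported [13].

Several ideas are borrowed. The distribution in Lemma 2.2 is the analogue of the trace of Anderson's Weyl calculus [14], and its construction follows the range and support theorems for the Radon transform [15]. Lemma 3.1 imitates the solution of the wave equation by spherical means and descent. For matrices, the formulas of Lemma 4.1 are due to Frenkel [16]; see also [17]. For hyperbolic polynomials they can alternatively be deduced from his formulas and the Helton–Vinnikov theorem [18]. The passage from a third-derivative bound to a barrier is the compatibility argument of Nesterov and Nemirovskii [19], as used in [12].

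Section 2 derives the basic consequences of Definition 1.1, and Sect. 3 constructs trace calculi. Section 4 studies the distances, Sect. 5 treats the algorithm, and Sect. 6 concludes.

Throughout, "smooth" means $C^\infty$, $K^*$ is the dual cone, and $\lambda_+=\max\{\lambda,0\}$. We write $D^kF(x)[u]$ for the $k$th derivative of $t\mapsto F(x+tu)$ at $0$. The action of a distribution $\rho$ on a function $G$ of the variable $a$ is written $\rho(G(a))$.

## 2 Preliminaries

Fix a trace calculus on $K$ with unit $e$. The set $\Omega:=\{a\in K^*\mid\langle a,e\rangle=1\}$ is compact and convex. Put

$$\lambda_{\min}(x):=\min_{a\in\Omega}\langle a,x\rangle,\qquad \lambda_{\max}(x):=\max_{a\in\Omega}\langle a,x\rangle,$$

$$m_k(x):=\int\lambda^k\,d\mu_x,\qquad \operatorname{tr}(x):=m_1(x),\qquad T(x):=\int\lambda_+\,d\mu_x .$$

**Lemma 2.1**

(a) *$\mu_x$ is supported in $[\lambda_{\min}(x),\lambda_{\max}(x)]$ and has an atom at each end.*

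(b) *$m_k$ is a homogeneous polynomial of degree $k$, $m_0$ is a positive constant, and $m_2$ is positive definite. There is a constant $M$ with $|m_k(z)|\le m_0(M\|z\|)^k$ for all $k$ and all $z\in\mathbb C^n$.*

(c) *$h_\phi$ is continuous for every continuous $\phi$, and $T$ is sublinear.*

*Proof* (a) The points $x-\lambda_{\min}(x)e$ and $\lambda_{\max}(x)e-x$ lie in $\operatorname{bd}K$. Apply (T4) and (T1).

(b) By (T1) and (T2), $m_k$ is smooth and homogeneous of degree $k$, hence a polynomial. By (T4), $m_0>0$. If $m_2(x)=0$, then $\lambda_{\min}(x)=\lambda_{\max}(x)=0$ by (a), so $x=0$.

Part (a) also gives $|m_k(x)|\le m_0(c\|x\|)^k$ on $\mathbb R^n$, with $c=\max_\Omega\|a\|$. By polarization, the associated symmetric $k$-linear form has norm at most $m_0c^kk^k/k!\le m_0(3c)^k$. So $M=6c$ works.

(c) The first claim follows from (a), (b) and polynomial approximation. The second follows from (T1) and (T3). □

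The next lemma shows that all the measures $\mu_x$ are projections of one distribution, which need not be positive.

**Lemma 2.2** *There is a distribution $\rho$ on $\mathbb R^n$, supported in $\Omega$, such that*

$$h_\phi(x)=\rho\big(\phi(\langle a,x\rangle)\big)\qquad\text{for all }x\in\mathbb R^n\text{ and all smooth }\phi.\tag{2}$$

*In particular, $h_\phi$ is smooth whenever $\phi$ is.*

*Proof* By Lemma 2.1(b), $E(z):=\sum_k i^km_k(z)/k!$ is entire of exponential type. For real $x$ it equals $\int\exp(i\lambda)\,d\mu_x$, so it is bounded on $\mathbb R^n$. By the Paley–Wiener–Schwartz theorem, $E(x)=\rho(\exp(i\langle a,x\rangle))$ for some compactly supported distribution $\rho$. The image of $\rho$ under $a\mapsto\langle a,x\rangle$ and the measure $\mu_x$ both have Fourier transform $s\mapsto E(sx)$. This proves (2).

To locate the support, fix $x$, an integer $k\ge0$, and a smooth $\chi$ with compact support in $(-\infty,\lambda_{\min}(x))$. Let $\phi$ satisfy $\phi^{(k)}=\chi$ and vanish to the right of $\operatorname{supp}\chi$. Then $h_\phi$ vanishes near $x$. Differentiating (2) $k$ times gives $\rho(q(a)\chi(\langle a,x\rangle))=0$ for every monomial $q$ of degree $k$.

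Thus the compactly supported distribution $\chi(\langle\cdot,x\rangle)\rho$ annihilates all polynomials, and so it is zero. Hence $\langle a,x\rangle\ge\lambda_{\min}(x)$ on $\operatorname{supp}\rho$. Taking $x\in K$ and $x=\pm e$ gives $\operatorname{supp}\rho\subset\Omega$. □

If $\phi$ is smooth only on $\mathbb R_{++}$, a cutoff shows that $h_\phi$ is smooth on $\operatorname{int}K$ and satisfies (2) there. We also need an elementary fact.

**Lemma 2.3** *Let $q_0,q_1$ be continuous on a compact set, with $q_1\ge0$, and with $q_0>0$ wherever $q_1=0$. Then $q_0+Cq_1>0$ for all large $C$.*

*Proof* On the compact set $\{q_0\le0\}$, the function $q_1$ has a positive lower bound. □

## 3 Cones with a Trace Calculus

A homogeneous polynomial $p$ of degree $d$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and $t\mapsto p(x-te)$ has only real roots $\lambda_1(x),\dots,\lambda_d(x)$ for every real $x$. Its *hyperbolicity cone* is the set where all roots are nonnegative. By Gårding's theorem, $p$ is hyperbolic with respect to every interior point of this cone, and the cone stays the same. All homogeneous cones are hyperbolicity cones [20].

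**Proposition 3.1** *A proper cone has a trace calculus with every $\mu_x$ finitely supported if and only if it is a hyperbolicity cone. Every such cone is admissible.*

*Proof* On a hyperbolicity cone, take any interior $e$ and put $\mu_x=\sum_i\delta_{\lambda_i(x)}$. Properties (T1) and (T4) are clear, and (T2) follows from Newton's identities. Property (T3) holds because symmetric convex functions of the roots are convex in $x$ [7, Theorem 3.9].

Conversely, let every $\mu_x$ be finitely supported. The polynomial $\Delta_r:=\det[m_{i+j}]_{i,j=0}^r$ vanishes at $x$ exactly when $\mu_x$ has at most $r$ atoms. The zero sets of the $\Delta_r$ cover $\mathbb R^n$, so there is a least $r\ge1$ with $\Delta_r\equiv0$. On $U:=\{z\in\mathbb C^n\mid\Delta_{r-1}(z)\ne0\}$, the equations

$$m_{k+r}+c_1m_{k+r-1}+\dots+c_rm_k=0\tag{3}$$

for $0\le k<r$ determine rational functions $c_1,\dots,c_r$.

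For real $x\in U$, the roots of $\chi_x(t):=t^r+c_1(x)t^{r-1}+\dots+c_r(x)$ are the atoms of $\mu_x$. So (3) holds for all $k$ at these points, and by rationality on all of $U$. No shorter recurrence holds at $z\in U$, because $\Delta_{r-1}(z)\neq0$. Hence every root of $\chi_z$ is a pole of the rational function $\sum_km_k(z)t^{-k-1}$. By Lemma 2.1(b), it has modulus at most $M\|z\|$.

The rational functions $c_i$ are therefore locally bounded on $\mathbb C^n$, so they are polynomials. Put $p:=(-1)^rc_r$. At real points of $U$, $p$ is the product of the atoms. By (T1), $p$ is homogeneous of degree $r$ and $p(x-te)=(-1)^r\chi_x(t)$. By density and continuity of roots, $p$ is hyperbolic and its least root is $\lambda_{\min}(x)$ for every $x$. Its cone is thus $K$. □

The exponential cone is not semialgebraic, so it has no finitely supported calculus. The next lemma supplies measures with two atoms and a density between them.

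By an *ovaloid* we mean a compact set $\{\omega\in U\mid q(\omega)\le0\}$, where $U\subset\mathbb R^m$ is open and convex, and $q$ is smooth, has positive definite Hessian and takes a negative value.

**Lemma 3.1** *Let $C\subset\{a\mid\langle a,e\rangle=1\}$ be an affine image of an ovaloid. There is a family of positive measures satisfying* (T1)–(T3) *such that $\mu_x$ is supported in the interval $\{\langle a,x\rangle\mid a\in C\}$ and has an atom at each end.*

*Proof* **Step 1: reduction.** Write $C=\pi(B)$, with $\pi$ affine and $B\subset\mathbb R^m$ an ovaloid. Replacing $q(\omega)$ by $q(\omega)+\|\omega'\|^2$ in additional variables, we may assume that $m=2k+1\ge3$. We may also assume that $0\in\operatorname{int}B$.

The identity $\langle\pi(\omega),x\rangle=t+\langle\omega,z\rangle$ defines a linear map $x\mapsto(t,z)$ that sends $e$ to $(1,0)$. Properties (T1)–(T3) survive composition with this map. So it suffices to treat $x=(t,z)\in\mathbb R\times\mathbb R^m$, $e=(1,0)$ and $C=\{1\}\times B$.

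Let $\Sigma:=\operatorname{bd}B$ and $\ell(z):=\max_B\langle\omega,z\rangle$. The hypersurface $\Sigma$ is smooth with positive curvature. For $z\ne0$, therefore, $\ell$ is smooth at $z$, and its Hessian is positive semidefinite with kernel $\mathbb Rz$. Also, $\langle\cdot,z\rangle$ has exactly two critical points on $\Sigma$, a nondegenerate maximum and a nondegenerate minimum [21, Sect. 2.5].

**Step 2: signed measures.** For $0\le j\le k$ and smooth $\phi$, define

$$\Lambda_j\phi(t,z):=\int_\Sigma\langle\omega,z\rangle^j\,\phi^{(j)}(t+\langle\omega,z\rangle)\,d\omega .\tag{4}$$

For $z\ne0$, let $g(\cdot,z)$ be the density of the image of surface measure under $\langle\cdot,z\rangle$. It lives on $I_z:=[-\ell(-z),\ell(z)]$. In the interior of $I_z$ it is positive and smooth in $(s,z)$, by the coarea formula.

Near the maximum, the Morse lemma with parameters gives coordinates $\xi\in\mathbb R^{2k}$ in which $\langle\omega,z\rangle=\ell(z)-\|\xi\|^2$ and $d\omega=J(\xi,z)\,d\xi$, with $J$ smooth and positive. For small $r>0$,

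$$g(\ell(z)-r,z)=\tfrac12\,r^{k-1}\int_{S^{2k-1}}J(\sqrt r\,\vartheta,z)\,d\vartheta .$$

The integral is a smooth even function of $\sqrt r$, so it is smooth in $(r,z)$ up to $r=0$. The same argument applies at the minimum. Hence $g$ is smooth up to both ends of $I_z$, and vanishes there to order exactly $k-1$.

Now write (4) as $\int_{I_z}\phi^{(j)}(t+s)s^jg(s,z)\,ds$ and integrate by parts $j$ times. With $g_j:=(-\partial_s)^j(s^jg)$, we get

$$\Lambda_j\phi=\int_{I_z}\phi(t+s)g_j\,ds\qquad(j<k),$$

$$\Lambda_k\phi=\int_{I_z}\phi(t+s)g_k\,ds+w_+(z)\phi(t+\ell(z))+w_-(z)\phi(t-\ell(-z)).$$

Suppose that $g\sim b|s-s_0|^{k-1}$ at an end point $s_0$, where $b>0$. The left end point is negative and the right one is positive. At either end, this gives

$$w_\pm(z)=(k-1)!\,b\,|s_0|^k>0,\qquad g_{k-1}(s_0,z)=(k-1)!\,b\,|s_0|^{k-1}>0.\tag{5}$$

So $\Lambda_j$ is integration against a signed measure $\mu^j_x$. For $z=0$, the measure $\mu_x^0$ is a positive multiple of $\delta_t$ and the others vanish. By (4), each family $\mu^j$ satisfies (T1) and (T2).

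**Step 3: Hessians.** Put $T_j(x):=\int\lambda_+\,d\mu_x^j$ and $\theta(x):=t+\ell(z)$. Each $T_j$ is positively homogeneous, and $T_j(x)-T_j(-x)$ is linear. It vanishes where $\theta(x)\le0$, and hence it is linear where $\theta(-x)\le0$. On

$$R:=\{x\ne0\mid\theta(x)\ge0,\ \theta(-x)\ge0\}$$

we have $z\neq0$ and

$$T_j(x)=\int_{-t}^{\ell(z)}(t+s)g_j(s,z)\,ds+\begin{cases}w_+(z)\theta(x),&j=k,\\0,&j<k.\end{cases}\tag{6}$$

Thus $T_j$ is continuous everywhere, and its restriction to $R$ is smooth up to the boundary. Derivatives in this step refer to that restriction. Consider the compact set

$$N:=\{(x,v)\mid x\in R,\ \|x\|=\|v\|=1,\ \langle x,v\rangle=0\},\qquad v=(v_0,\bar v).$$

First let $(x,v)\in N$ with $\theta(x)=0$. The integral in (6) is $\theta^2$ times a smooth function, whose value at $x$ is $g_j(\ell(z),z)/2$. Hence

$$D^2T_{k-1}(x)[v]=g_{k-1}(\ell(z),z)\,\langle\nabla\theta(x),v\rangle^2\ge0 .$$

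If this quantity vanishes, then $\langle\nabla\theta(x),v\rangle=0$ by (5), and so $D^2T_k(x)[v]=w_+(z)D^2\ell(z)[\bar v]$. This is positive. Otherwise $\bar v\in\mathbb Rz$, which together with $\langle\nabla\theta(x),v\rangle=0$ would give $v\in\mathbb Rx$.

By Lemma 2.3, there is $C_1>0$ such that $D^2(T_k+C_1T_{k-1})(x)[v]>0$ at all points of $N$ with $\theta(x)=0$. The Hessians are even in $x$, so the same holds where $\theta(-x)=0$.

Next, $T_0$ is convex, since $\mu^0$ comes from a positive measure on $\Sigma$. For $x\in\operatorname{int}R$, the coarea formula gives

$$D^2T_0(x)[v]=\int_{\Sigma\cap\{t+\langle\omega,z\rangle=0\}}\frac{(v_0+\langle\omega,\bar v\rangle)^2}{\|\nabla_\Sigma\langle\omega,z\rangle\|}\,d\omega .$$

The hyperplane $\{t+\langle\omega,z\rangle=0\}$ meets $\operatorname{int}B$, so it is affinely spanned by its intersection with $\Sigma$. The integral is therefore positive unless $v\in\mathbb Rx$. A second application of Lemma 2.3, on all of $N$, gives $C_2>0$ such that

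$$\widetilde T:=T_k+C_1T_{k-1}+C_2T_0$$

satisfies $D^2\widetilde T(x)[v]>0$ on $N$. By homogeneity, $\nabla^2\widetilde T(x)x=0$. So the Hessian of $\widetilde T$ is positive semidefinite on $R$.

**Step 4: positivity and convexity.** Let $\mu:=\mu^k+C_1\mu^{k-1}+C_2\mu^0$. By (6), the density of $\mu_{(0,z)}$ at $-t$ is $\partial_t^2\widetilde T(t,z)\ge0$. The atoms are positive by (5). Thus every $\mu_x$ is positive, and $\widetilde T\ge0$.

Take a line that misses the origin. It meets each of the sets $\{\theta(x)=0\}$ and $\{\theta(-x)=0\}$ in at most two points, since these sets contain only radial segments. On each interval of the line cut out by these points, $\widetilde T$ is convex by Step 3. Where $\theta(x)=0$, it attains its minimum value $0$, so its left derivative does not exceed its right derivative. Where $\theta(-x)=0$, the same is true because $\widetilde T(x)-\widetilde T(-x)$ is linear. Hence $\widetilde T$ is convex on the line, and by continuity it is convex everywhere.

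Finally, on a compact interval every convex $\phi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\lambda-c)_+$. These lift to affine functions and to $\widetilde T(x-ce)$. This proves (T3). □

For the unit ball of $\mathbb R^3$, one finds $\Lambda_1\phi+\Lambda_0\phi=2\pi[\phi(t-\|z\|)+\phi(t+\|z\|)]$. The densities cancel and the formula of [3] reappears.

Let $L$ be a subspace and $Q\subset L$ a closed convex cone. We call $a\in Q\setminus\{0\}$ a *curved point of $Q$ in $L$* if, near $a$ in $L$, we have $Q=\{q\le0\}$ for a smooth $q$ with $q(a)=0$, $\nabla q(a)\ne0$ and

$$D^2q(a)[v]>0\qquad\text{for all }v\in L\setminus\mathbb Ra\text{ with }\langle\nabla q(a),v\rangle=0 .$$

This property depends only on the ray through $a$.

**Theorem 3.1**

(a) *Let $K$ be a proper cone. Suppose there are countably many subspaces $L_i$ such that every extreme ray of $K^*$, with at most countably many exceptions, contains a curved point of $K^*\cap L_i$ in $L_i$ for some $i$. Then $K$ is admissible.*

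(b) *Finite products of admissible cones are admissible. So is the preimage of an admissible cone under an injective linear map whose range meets its interior.*

*Proof* (a) Fix $e\in\operatorname{int}K$ and define $\Omega$ as in Sect. 2. Let $a\in\Omega$ be a curved point of $K^*\cap L_i$, with defining function $q$. We work in the affine space $P:=L_i\cap\{\langle\cdot,e\rangle=1\}$.

Since $\langle\nabla q(a),a\rangle=0$, the gradient of $q|_P$ at $a$ is nonzero. No nonzero direction in $P$ is a multiple of $a$. By Lemma 2.3, after replacing $q$ by $q+Cq^2$, we may assume that $q|_P$ has positive definite Hessian near a closed ball of radius $2r$ about $a$, and that it defines $\Omega\cap P$ there.

Choose a smooth convex nondecreasing $\chi\ge0$ that vanishes on $[0,r^2]$, with $\chi(4r^2)$ so large that $q(\omega)+\chi(\|\omega-a\|^2)>0$ on the boundary of the ball. The set in the ball where this sum is nonpositive is an ovaloid. It lies in $\Omega$ and contains a neighborhood of $a$ in $\Omega\cap L_i$.

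By the Lindelöf property, countably many such ovaloids cover all the curved points in $\Omega$. A single point is also an affine image of an ovaloid. So there are sets $C_1,C_2,\ldots\subset\Omega$, each as in Lemma 3.1, that cover all extreme points of $\Omega$. Let $\mu^{(j)}$ be the corresponding families, scaled to have mass one, and put

$$\mu_x:=\sum_j2^{-j}\mu_x^{(j)} .$$

Every term is supported in $[\lambda_{\min}(x),\lambda_{\max}(x)]$. Properties (T1) and (T3), and the first part of (T4), pass to the sum. The $k$th moment is a pointwise limit of homogeneous polynomials of degree $k$, so it is a polynomial. This gives (T2).

If $x\in\operatorname{bd}K$, then $\langle\cdot,x\rangle$ attains its minimum $0$ over $\Omega$ at an extreme point, which lies in some $C_j$. Hence $\mu_x^{(j)}(\{0\})>0$, and (T4) holds.

(b) For products, take $\mu_{(x,x')}=\mu_x+\mu'_{x'}$. For the preimage under a map $S$, take $x\mapsto\mu_{Sx}$, where $\mu$ has unit $Se$. □

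The following cones are admissible by Theorem 3.1(a).

*Example 3.1* (p-order cones, $1<p<\infty$) The dual cone is $\{(a_0,\bar a)\mid\|\bar a\|_{p'}\le a_0\}$, where $1/p+1/p'=1$. Given a nonzero boundary point, let $L$ be the coordinate subspace determined by its support. In $L$, the norm is smooth near $\bar a$ and its Hessian has kernel $\mathbb R\bar a$. So the point is curved in $L$.

*Example 3.2* (power cones) Let $K=\{(x,z)\mid x\ge0,\ \|z\|\le\prod_ix_i^{\alpha_i}\}$, with $\alpha_i>0$ and $\sum_i\alpha_i=1$. Its dual is a diagonal scaling of $K$. Apart from coordinate rays, the extreme rays of $K$ consist of boundary points with $x>0$. There the Hessian of $\|z\|-\prod_ix_i^{\alpha_i}$ is positive semidefinite with kernel $\{(sx,tz)\mid s,t\in\mathbb R\}$. Such a vector is tangent only if $s=t$, so these points are curved.

*Example 3.3* (exponential cone) Let $K$ be the closure of $\{x\mid x_2>0,\ x_2\exp(x_1/x_2)\le x_3\}$. It is linearly isomorphic to its dual. Every boundary point with $x_2>0$ is curved, and only two extreme rays remain.

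*Example 3.4* If $K$ has a smooth base with positive curvature, then so does $K^*$ [21, Sect. 2.5]. If $K\subset\mathbb R^3$ is proper and semialgebraic, then the relative boundary of a base of $K^*$ is a finite union of points, segments and analytic arcs of positive curvature. The theorem applies in both cases.

## 4 Quasi D-Functions and Their Properties

Fix a trace calculus on $K$. For a kernel $\phi:\mathbb R_+\to\mathbb R$, write $d(s,t):=\phi(s)-\phi(t)-\phi'(t)(s-t)$. We impose the conditions of [3, Property 3.1], with smoothness added.

**Property 4.1**

(a) *$\phi$ is continuous and strictly convex on $\mathbb R_+$, and smooth on $\mathbb R_{++}$.*

(b) *$\phi'(t)\to-\infty$ as $t\downarrow0$.*

(c) *$d(s,t)\to+\infty$ as $t\to+\infty$, for each $s\ge0$.*

All three examples in [3] qualify. Define $H_\phi$ on $K\times\operatorname{int}K$ by (1). Let $\lambda_x:(0,m_0)\to\mathbb R$ be the nonincreasing function that carries Lebesgue measure to $\mu_x$.

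**Proposition 4.1** *Let $\phi$ have Property* 4.1.

(a) *$h_\phi$ is continuous and strictly convex on $K$, and smooth on $\operatorname{int}K$. Hence $H_\phi(x,y)\ge0$, with equality only for $x=y$.*

(b) *If $x,y^j\in\operatorname{int}K$ and $y^j\to\bar y\in\operatorname{bd}K$, then $\langle\nabla h_\phi(y^j),x-y^j\rangle\to-\infty$.*

(c) *$H_\phi(x,y)\ge\int_0^{m_0}d(\lambda_x(u),\lambda_y(u))\,du$.*

(d) *$H_\phi(\cdot,y)$ and $H_\phi(x,\cdot)$ have bounded level sets for all $y\in\operatorname{int}K$ and $x\in K$.*

*Proof* (a) Continuity and smoothness follow from Sect. 2. Fix $x,y\in K$ and $r>\max\{\lambda_{\max}(x),\lambda_{\max}(y)\}$. By Taylor's formula at $r$, for $z\in[x,y]$,

$$h_\phi(z)=m_0\phi(r)+\phi'(r)\operatorname{tr}(z-re)+\int_0^rT(se-z)\phi''(s)\,ds .$$

So $h_\phi$ is convex. Suppose that it is affine on $[x,y]$. The set $\{\phi''>0\}$ is dense and $T$ is continuous, so $T(se-\cdot)$ is affine on $[x,y]$ for all $s\in[0,r]$. The same formula with the function $\lambda^2$ shows that $m_2$ is affine there. Hence $x=y$.

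(b) Choose $\varepsilon>0$ with $x-\varepsilon e\in K$. By (T1), $\langle\nabla h_\phi(y),e\rangle=\int\phi'\,d\mu_y$. Convexity gives

$$\langle\nabla h_\phi(y^j),x-y^j\rangle\le h_\phi(x-\varepsilon e)-h_\phi(y^j)+\varepsilon\int\phi'\,d\mu_{y^j}.$$

For every $c$, Lemma 2.1(c) bounds the upper limit of the integral by $\int\max\{\phi',-c\}\,d\mu_{\bar y}$. This tends to $-\infty$ as $c\to\infty$, because $\mu_{\bar y}$ has an atom at $0$.

(c) The function $\int_0^u\lambda_x=\min_t\{ut+T(x-te)\}$ is convex in $x$, and linear for $u=m_0$. So $\lambda_{y+\varepsilon(x-y)}$ is majorized by $\lambda_y+\varepsilon(\lambda_x-\lambda_y)$ for $0\le\varepsilon\le1$. By the Hardy–Littlewood–Pólya inequality,

$$h_\phi(y+\varepsilon(x-y))\le\int_0^{m_0}\phi\big(\lambda_y+\varepsilon(\lambda_x-\lambda_y)\big)\,du,$$

with equality at $\varepsilon=0$. Comparing right derivatives at $0$ proves (c).

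(d) The closed convex function $H_\phi(\cdot,y)$ has a unique minimizer, so its level sets are bounded.

For the second claim, put $L:=\lambda_{\max}(y)$. By Lemma 2.1, there is $c>0$, independent of $y$, with $2cL^2\le m_2(y)\le m_0L^2$. With $\varepsilon:=\sqrt{c/m_0}$, it follows that $\mu_y([\varepsilon L,\infty))\ge c$. Fix $r>\lambda_{\max}(x)$. If $\varepsilon L\ge r$, then (c) gives $H_\phi(x,y)\ge c\,d(r,\varepsilon L)$. By Property 4.1(c), a bound on $H_\phi(x,y)$ therefore bounds $L$, hence $m_2(y)$, hence $y$. □

For the rest of this section, $h$ and $H$ correspond to $\phi(t)=t\log t-t$. Thus $H$ is the entropy-like distance of [3, Example 3.1], now defined for an arbitrary trace calculus.

**Lemma 4.1** *For $x,y,u\in\operatorname{int}K$ and $k\ge2$,*

$$\frac{(-1)^k}{k!}D^kh(x)[u]=\int_0^\infty\gamma^{k-2}\,T(u-\gamma x)\,d\gamma,\tag{7}$$

$$H(x,y)=\int_1^\infty\Big(\frac{T(x-\gamma y)}{\gamma}+\frac{T(y-\gamma x)}{\gamma^2}\Big)\,d\gamma .\tag{8}$$

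*Proof* For positive numbers $s,t$, direct integration gives

$$\frac{s^k}{k(k-1)t^{k-1}}=\int_0^\infty\gamma^{k-2}(s-\gamma t)_+\,d\gamma,\qquad d(s,t)=\int_1^\infty\Big(\frac{(s-\gamma t)_+}{\gamma}+\frac{(t-\gamma s)_+}{\gamma^2}\Big)d\gamma .$$

Substitute $(s,t)=(\langle a,u\rangle,\langle a,x\rangle)$ in the first identity and $(s,t)=(\langle a,x\rangle,\langle a,y\rangle)$ in the second. For $a$ in a small compact neighborhood of $\Omega$, the left sides are smooth, and the integrands vanish for $\gamma$ beyond a fixed bound. By (2), applying $\rho$ to the left sides gives the left sides of (7) and (8).

The integrands are not smooth in $a$, so we regularize. Let $\kappa_\varepsilon$ be a smooth probability density supported in the ball of radius $\varepsilon$, and put $\rho_\varepsilon:=\rho*\kappa_\varepsilon$. For smooth $\psi$, (2) gives

$$\int\psi(\langle a,z\rangle)\rho_\varepsilon(a)\,da=\iint\psi(\lambda+\langle a,z\rangle)\,d\mu_z(\lambda)\,\kappa_\varepsilon(a)\,da .$$

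By uniform approximation, this also holds for $\psi(\lambda)=\lambda_+$. Therefore

$$\Big|\int\langle a,z\rangle_+\,\rho_\varepsilon(a)\,da-T(z)\Big|\le m_0\varepsilon\|z\| .$$

Integrate the two scalar identities against the smooth function $\rho_\varepsilon$, apply Fubini's theorem, and let $\varepsilon\downarrow0$. □

**Theorem 4.1** *For every trace calculus on a proper cone $K$, the following hold.*

(a) *$H$ is positively homogeneous and jointly convex on $K\times\operatorname{int}K$.*

(b) *For every $c\in\mathbb R^n$, the function $y\mapsto h^*(c+\nabla h(y))$ is concave on $\operatorname{int}K$, where $h^*(c):=\sup_{x\in K}\{\langle c,x\rangle-h(x)\}$.*

(c) *$(-1)^kD^kH(z)[w]\ge0$ for all $k\ge2$, $z\in\operatorname{int}(K\times K)$ and $w\in K\times K$.*

(d) *If $z\in\operatorname{int}(K\times K)$ and $rz\pm w\in K\times K$, then*

$$|D^3H(z)[w]|\le3r\,D^2H(z)[w].\tag{9}$$

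*Proof* (a) In the interior, this follows from (8) and the sublinearity of $T$. It extends to $x\in\operatorname{bd}K$ by continuity.

(b) By (T1), $\langle\nabla h(y),y\rangle=\int\lambda\log\lambda\,d\mu_y=h(y)+\operatorname{tr}(y)$. Hence

$$H(x,y)=h(x)-\langle\nabla h(y),x\rangle+\operatorname{tr}(y).\tag{10}$$

As in Tropp's argument for matrices [22], we obtain

$$h^*(c+\nabla h(y))=\operatorname{tr}(y)+\sup_{x\in K}\{\langle c,x\rangle-H(x,y)\}.$$

This is concave by (a). It is finite because $h(tx)=th(x)+t\log t\operatorname{tr}(x)$ and $\operatorname{tr}>0$ on $K\setminus\{0\}$.

(c) Let $z=(x,y)$ and $w=(u,v)$. By continuity we may take $u,v\in\operatorname{int}K$. By (10), the functions

$$H_\varepsilon(x,y):=h(x)+\varepsilon^{-1}\big[h(y)-h(y+\varepsilon x)\big]+\operatorname{tr}(y)$$

converge to $H$, with all derivatives, as $\varepsilon\downarrow0$. Put $u_\gamma:=u-\gamma x$ and $v_\gamma:=v-\gamma y$. Applying (7) to each of the three nonlinear terms gives

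$$\frac{(-1)^k}{k!}D^kH_\varepsilon(z)[w]=\frac1\varepsilon\int_0^\infty\gamma^{k-2}\big[T(\varepsilon u_\gamma)+T(v_\gamma)-T(\varepsilon u_\gamma+v_\gamma)\big]\,d\gamma .$$

The bracket is nonnegative because $T$ is sublinear. Now let $\varepsilon\downarrow0$.

(d) Homogeneity gives $\nabla^2H(z)(z,\cdot)=0$ and $\nabla^3H(z)(z,\cdot,\cdot)=-\nabla^2H(z)$. By (c), therefore,

$$0\ge D^3H(z)[rz\pm w]=\pm D^3H(z)[w]-3rD^2H(z)[w].\qquad\square$$

For the usual calculus on the semidefinite cone, (b) is Lieb's theorem that $Y\mapsto\operatorname{tr}\exp(C+\log Y)$ is concave.

Recall from [19] that a *$\nu$-normal barrier* for a cone is a convex $C^3$ function $F$ on its interior that tends to $+\infty$ at the boundary and satisfies

$$|D^3F(x)[u]|\le2\big(D^2F(x)[u]\big)^{3/2},\qquad F(tx)=F(x)-\nu\log t .$$

For a proper cone, $\nabla^2F(x)$ is positive definite, and the ellipsoid $\{x+u\mid D^2F(x)[u]\le1\}$ lies in the cone [19, Chap. 2].

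**Theorem 4.2** *Let $K$ have a trace calculus, and let $F$ be a $\nu$-normal barrier for $K$. Then*

$$\Psi(x,y,s):=-\log\big(s-H(x,y)\big)+F(x)+F(y)$$

*is a $(2\nu+1)$-normal barrier for the closure of $\{(x,y,s)\mid x,y\in\operatorname{int}K,\ s>H(x,y)\}$.*

*Proof* Convexity and logarithmic homogeneity follow from Theorem 4.1(a). Since $H\ge0$, each of the three terms is bounded below on bounded sets. At a boundary point, at least one of them tends to $+\infty$.

Fix $z=(x,y)$, $s>H(z)$ and a direction $(w,\dot s)$. Put $G(z):=F(x)+F(y)$, $\omega:=s-H(z)$ and

$$\alpha:=\frac{|\dot s-DH(z)[w]|}{\omega},\qquad\beta:=\frac{D^2H(z)[w]}{\omega},\qquad r:=\big(D^2G(z)[w]\big)^{1/2}.$$

The ellipsoid property gives $rz\pm w\in K\times K$, so (9) applies. In the chosen direction, $D^2\Psi=N^2$, where $N:=(\alpha^2+\beta+r^2)^{1/2}$. Moreover,

$$|D^3\Psi|\le2\alpha^3+3\alpha\beta+3r\beta+2r^3=3(\alpha+r)N^2-(\alpha+r)^3\le2N^3.\qquad\square$$

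If $K$ is the cone of a hyperbolic polynomial $p$ of degree $d$, then $-\log p$ is a $d$-normal barrier [20]. With $h(x)=\sum_i(\lambda_i(x)\log\lambda_i(x)-\lambda_i(x))$, we obtain the explicit $(2d+1)$-normal barrier

$$-\log\big(s-H(x,y)\big)-\log p(x)-\log p(y).$$

For the determinant, this is the barrier of [12], where its parameter is shown to be optimal.

*Remark 4.1* Condition (T2) cannot be omitted from Theorem 4.1. On the p-order cone with $n\ge3$ and $1<p<\infty$, the measures $\delta_{t-\|z\|_p}+\delta_{t+\|z\|_p}$ satisfy (T1), (T3) and (T4). With $Q:=\|\cdot\|_p^2$, their entropy-like distance satisfies

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}H\big((1,\varepsilon u),(1,\varepsilon v)\big)=Q(u)-Q(v)-\langle\nabla Q(v),u-v\rangle .$$

Suppose the limit is convex in $v$ for every $u$. Replace $u$ by $\pm su$, drop the term $Q(su)$, divide by $s$ and let $s\to\infty$. Then $\langle\nabla Q(v),u\rangle$ is affine in $v$. So $Q$ is quadratic, which forces $p=2$.

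## 5 Proximal-Like Algorithm for the CCP

Let $K$ have a trace calculus and let $\phi$ have Property 4.1. Denote the feasible set of the CCP by $\mathcal F$, and put $\mathcal D(\zeta,\xi):=H_\phi(A\zeta+b,A\xi+b)$. Starting from $\zeta^0$ with $A\zeta^0+b\in\operatorname{int}K$, the algorithm is

$$\zeta^k=\operatorname*{argmin}_{\zeta\in\mathcal F}\big\{f(\zeta)+\tau_k^{-1}\mathcal D(\zeta,\zeta^{k-1})\big\},\qquad\tau_k>0.\tag{11}$$

We use the assumptions of [3].

- (A1) $f_*:=\inf_{\mathcal F}f>-\infty$, and $A\hat\zeta+b\in\operatorname{int}K$ for some $\hat\zeta\in\operatorname{dom}f$.
- (A2) $A$ has full column rank.

Given Proposition 4.1, the following argument is that of [2, 3].

**Proposition 5.1** *Under* (A1) *and* (A2), *the iterates are well defined and satisfy $A\zeta^k+b\in\operatorname{int}K$. With $\sigma_N:=\sum_{k=1}^N\tau_k$,*

$$f(\zeta^N)-f(\zeta)\le\mathcal D(\zeta,\zeta^0)/\sigma_N\qquad\text{for all }\zeta\in\mathcal F.\tag{12}$$

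*If $\sigma_N\to\infty$, then $f(\zeta^N)\to f_*$. If, in addition, the CCP has a solution, then $\{\zeta^k\}$ is bounded and all its accumulation points are solutions.*

*Proof* Suppose $A\zeta^{k-1}+b\in\operatorname{int}K$. By Proposition 4.1(a) and (d), the objective in (11) is proper, closed and strictly convex, with bounded level sets. So it has a unique minimizer.

Put $x^k:=A\zeta^k+b$, $\hat x:=A\hat\zeta+b$ and $x_\varepsilon:=x^k+\varepsilon(\hat x-x^k)$. If $x^k\in\operatorname{bd}K$, then Proposition 4.1(b) gives

$$\frac{h_\phi(x_\varepsilon)-h_\phi(x^k)}{\varepsilon}\le\frac{\langle\nabla h_\phi(x_\varepsilon),\hat x-x_\varepsilon\rangle}{1-\varepsilon}\to-\infty\qquad(\varepsilon\downarrow0).$$

The corresponding difference quotients of $f$ are at most $f(\hat\zeta)-f(\zeta^k)$. This contradicts minimality, so $x^k\in\operatorname{int}K$.

Consequently, $\tau_k^{-1}A^T[\nabla h_\phi(x^{k-1})-\nabla h_\phi(x^k)]\in\partial f(\zeta^k)$. The subgradient inequality and (1) yield

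$$\tau_k\big[f(\zeta^k)-f(\zeta)\big]\le\mathcal D(\zeta,\zeta^{k-1})-\mathcal D(\zeta,\zeta^k)-\mathcal D(\zeta^k,\zeta^{k-1}).$$

The values $f(\zeta^k)$ are nonincreasing by (11). Summing gives (12), and hence $f(\zeta^N)\to f_*$ when $\sigma_N\to\infty$.

If $\zeta$ is a solution, then $\mathcal D(\zeta,\zeta^k)$ is nonincreasing. Proposition 4.1(d) and (A2) then bound the iterates. Their accumulation points are optimal because $f$ is closed. □

## 6 Conclusions

The quasi D-functions of Pan and Chen need only a family of spectral measures, and such families exist on hyperbolicity, p-order, power and exponential cones, as well as on their products and strictly feasible sections. Beyond hyperbolicity cones, finitely many spectral values cannot satisfy Definition 1.1. For every trace calculus, smoothness and convexity of the trace functions already imply joint convexity of the entropy-like distance and self-concordance of the barrier for its epigraph.

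Three questions are not settled here. We have sufficient conditions for admissibility, but no characterization. The constants in Lemma 3.1 come from compactness and Theorem 3.1 uses a series, so computable formulas for the power and exponential cones remain to be found. Finally, Proposition 5.1 does not address convergence of the whole sequence of iterates.
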